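# Approximating Feedback Sets and Packing Cycles in Directed Graphs with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feedback vertex set (FVS) problem in directed graphs whose underlying graph has no $K_h$ minor. In a general graph with $n$ vertices, the integral optimum is within a factor of $O(\log n\log\log n)$ of the fractional optimum. We show that for unit weights $n$ can be replaced by $h$. When the weights lie in $[1,W]$ the factor is $O(\log(hW)\log\log(hW))$, and for fixed $h$ it is achieved in polynomial time. For graphs embedded in a surface of Euler genus $g$ we achieve $O(\log g\log\log g)$ with arbitrary weights. We also prove that a $K_h$-minor-free directed graph with at most $\nu$ vertex-disjoint directed cycles has a feedback vertex set of size $h^{O(1)}\nu$. Thus the Gallai–Younger conjecture holds with a linear bound in every proper minor-closed class. Finally, we show that a dependence on $W$ is necessary: the integrality gap can be $\Omega(\log W/\log\log W)$ in graphs of treewidth four.

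## 1 Introduction

A *feedback vertex set* of a directed graph $G=(V,E)$ is a set of vertices that meets every directed cycle. The FVS problem asks for such a set of minimum weight, denoted $\tau$. The feedback edge set (FES) problem is its analogue for edges. Let $\tau^*$ be the optimum of the fractional FVS problem, and let $\nu$ be the maximum number of vertex-disjoint directed cycles. For unit weights, $\nu\le\tau^*\le\tau$. This paper asks how far apart these three numbers can be.

Seymour [19] proved that $\tau=O(\tau^*\log\tau^*\log\log\tau^*)$ for unit weights. Even, Naor, Schieber and Sudan [5] made his proof algorithmic, extended it to weights, and obtained the factor $O(\log n\log\log n)$. No constant factor is possible in general: the gap $\tau/\tau^*$ can be $\Omega(\log n)$ [19], and every constant factor is hard to achieve [10, 13]. Gallai and Younger conjectured that for unit weights $\tau$ is bounded by a function of $\nu$. Reed, Robertson, Seymour and Thomas [15] proved this, with a very rapidly growing function.

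Planar graphs behave much better. Goemans and Williamson [7] showed that $\tau\le3\tau^*$ for arbitrary weights, and Reed and Shepherd [16] showed that $\tau^*=O(\nu)$ for unit weights. For graphs of genus $g$, Sun [20] bounded $\tau/\tau^*$ by $O(g)$. Schlomberg, Thiele and Vygen [18] bounded $\tau^*/\nu$ on every fixed orientable surface. All these proofs uncross cycles in a drawing of the graph.

In undirected graphs, the corresponding results for multi-cuts [12] and for cycle packing [6] need no drawing. They hold whenever some fixed minor is excluded. To our knowledge, no such extension was known for directed cycles. We provide one, and we show that the loss in the bound of [5, 19] is governed by the size of the excluded minor rather than by the size of the graph.

We use the graph minor structure theorem, which presents two difficulties: handles and vortices. For handles, we run Seymour's sphere growing recursion with genus as the quantity that is halved. A short directed path can always be covered by one sphere and one reversed sphere, each containing at most half of the genus. For vortices, we show that once the surface part is acyclic, the graph has balanced directed separators of size $h^{O(1)}$. They are read off from the level curves of a topological order. These separators break the graph into parts whose fractional optimum is $h^{O(1)}W$, and on such parts the algorithm of [5] loses only the claimed factor.

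The results of the paper are the following.

1. For graphs given with an embedding of Euler genus $g$, and arbitrary nonnegative weights, a polynomial-time algorithm that finds an FVS of weight $O(\tau^*\log g\log\log g)$ (§3).
2. For $K_h$-minor-free graphs with weights in $[1,W]$, an FVS of weight $O(\tau^*\log(hW)\log\log(hW))$, found in polynomial time for fixed $h$ (§4, §5). The same holds for FES, with $W$ multiplied by the maximum in-degree.
3. For $K_h$-minor-free graphs with unit weights, the inequality $\tau\le h^{O(1)}\nu$ (§6).
4. Graphs of treewidth at most four, with weights in $\{1,W\}$, for which $\tau/\tau^*=\Omega(\log W/\log\log W)$ (§7).

A graph on $n$ vertices has no $K_{n+1}$ minor and has Euler genus at most $n^2$. Hence the example of [19] shows that the dependence on $g$ and on $h$ in the first two results is optimal up to the $\log\log$ factor.

The exponent of the running time in the second result depends on $h$. The third result is existential. We do not treat the subset versions of the problems introduced in [5].

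## 2 The problems and the tools

Graphs may have loops and parallel edges. A *cycle* is a directed cycle, possibly a loop. Minors, embeddings and treewidth refer to the underlying undirected graph. Write
$$\lambda(t)=\log_2(t+4)\cdot\log_2\log_2(t+4).$$

A *fractional* FVS is a function $x:V\to\mathbb R_{\ge0}$ whose sum on every cycle is at least 1. An optimal one can be computed in polynomial time. The *length* of a walk is the sum of $x$ over its vertices, including both ends. The *volume* of $U\subseteq V$ is
$$\mathrm{vol}(U)=\sum_{v\in U}w(v)x(v),$$
where $w$ is the weight function. The restriction of $x$ to any subgraph is again a fractional FVS. We use three known theorems.

**Theorem 1** [5, 19]. *If all weights are at least 1, an FVS of weight $O(\tau^*\lambda(\tau^*))$ can be found in polynomial time. In particular, if $\mathrm{vol}(U)\le M$, we can find an FVS of $G[U]$ of weight $O(\lambda(M))\,\mathrm{vol}(U)$.*

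**Theorem 2** [7]. *In a planar graph with nonnegative weights, an FVS of weight at most $3\tau^*$ can be found in polynomial time.*

An undirected graph is *$\kappa$-nearly embedded* if deleting a set $Z$ of at most $\kappa$ *apices* leaves a union $H_0\cup H_1\cup\dots\cup H_q$, where $q\le\kappa$ and the following hold.

- $H_0$ is drawn in a connected surface $\Sigma$ of Euler genus at most $\kappa$ with $q$ boundary circles. It meets the boundary only in vertices.
- The *vortices* $H_1,\dots,H_q$ are pairwise disjoint. The vertices that $H_i$ shares with $H_0$ are exactly the vertices $z_1,z_2,\dots$ on the $i$-th circle, listed in their order along it.
- $H_i$ has a path decomposition with one bag for each $z_j$. The $j$-th bag contains $z_j$ and has size at most $\kappa$.

The vertices of $H_1\cup\dots\cup H_q$ are *vortex vertices*. The other vertices of $H_0$ are *surface vertices*. The *torso* at a node of a tree decomposition is obtained from its bag by making each intersection with an adjacent bag a clique. The next theorem is due to Robertson and Seymour [17], and the polynomial bound to Gorsky, Seweryn and Wiederrecht [8].

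**Theorem 3** [8, 17]. *There is a bound $\kappa=h^{O(1)}$ such that every $K_h$-minor-free graph has a tree decomposition in which adjacent bags share at most $\kappa$ vertices and every torso is $\kappa$-nearly embedded. For fixed $h$, it can be computed in polynomial time.*

Root such a decomposition. For a node $t$, let $A_t$ be the intersection of its bag with its parent's bag, with $A_t=\emptyset$ at the root. Let $U_t$ be the union of the bags in the subtree of $t$, minus $A_t$. All neighbors of $U_t$ outside $U_t$ lie in $A_t$.

A *piece* at $t$ is an induced subgraph $P$ of $G[U_t]$ that contains no apex of the torso at $t$. Its *core* is its intersection with the bag of $t$. Its *flaps* are its intersections with the sets $U_{t'}$, for the children $t'$ of $t$. No edge joins two different flaps. The neighbors of a flap in the core form a clique of the torso, of size at most $\kappa$.

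The *projection* $D(P)$ is a directed graph on the core. It has an edge $u\to v$ whenever $P$ has a path from $u$ to $v$ whose interior is empty or lies in one flap. The case $u=v$ is allowed and gives a loop. Apart from loops, the edges of $D(P)$ are edges of the torso. Every cycle of $D(P)$ expands to a closed walk of $P$. Every cycle of $P$ that meets the core projects to a cycle of $D(P)$.

## 3 Approximating the weighted FVS problem on a surface

In this section $G$ is embedded in a surface of Euler genus $g$, and the weights are arbitrary nonnegative numbers. We may assume that $g\ge2$. We may also assume that $\mathrm{vol}(V)>0$, since otherwise the support of $x$ is an FVS of weight zero.

For $U\subseteq V$, let $\gamma(U)$ be the Euler genus of the embedding induced on $G[U]$, summed over connected components. It is computed by Euler's formula. Deleting an edge never increases it, so

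- $\gamma(V)\le g$;
- $\gamma(A)+\gamma(B)\le\gamma(U)$ for disjoint sets $A,B\subseteq U$.

If $\gamma(U)=0$, then $G[U]$ is planar.

### 3.1 Choosing the centers

Let $G[U]$ be strongly connected, and let $d(u,v)$ be the length of a shortest path from $u$ to $v$ in $G[U]$. A *center* is a vertex $c\in U$ together with a direction. The *sphere* of radius $r$ around an out-center is $\{v:d(c,v)\le r\}$. Around an in-center it is $\{v:d(v,c)\le r\}$.

**Lemma 4.** *Suppose that $\gamma=\gamma(U)\ge1$. In polynomial time we can find a set $C_0\subseteq U$ with $w(C_0)\le5\,\mathrm{vol}(U)$, and at most $4\gamma^2$ centers, such that:*

*(i) For each center $c$, the sphere $B$ of radius $2/5$ around $c$ satisfies $\gamma(B-c)\le\gamma/2$.*

*(ii) If $C_0$ and the spheres of radius $1/5$ around the centers are removed from $G[U]$, every remaining strong component is planar.*

*Proof.* Choose a root $r$ and a shortest path tree $T$ from $r$, and write $d(v)=d(r,v)$. For $\theta\in[0,1/5)$, let $C_0$ consist of the vertices $v$ such that
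$$d(v)-x(v)\le\theta+i/5<d(v)$$
for some integer $i$. For uniformly random $\theta$, a vertex $v$ is in $C_0$ with probability at most $5x(v)$. There are only $O(n)$ different outcomes, so we can find one with $w(C_0)\le5\,\mathrm{vol}(U)$.

The other vertices fall into *layers*. Layer $i$ consists of the vertices with $\theta+i/5<d(v)-x(v)$ and $d(v)\le\theta+(i+1)/5$. No edge leads from a layer to a higher one. Hence every strong component of $G[U]-C_0$ lies in a single layer.

By the tree-cotree decomposition [3], there are $\gamma$ edges outside $T$ that, together with the tree paths from $r$ to their ends, cut the surface of $G[U]$ into a disc. So removing the vertices of $2\gamma$ directed paths of $T$ leaves a planar graph.

The layers are disjoint, so at most $\gamma$ of them have positive genus. Intersect the $2\gamma$ paths with these layers. This gives at most $2\gamma^2$ directed paths, each of length at most $1/5$, whose removal makes every layer planar. It remains to cover each of them by two spheres.

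Call a vertex *out-light* if it satisfies (i) as an out-center, and *in-light* if it does so as an in-center. The two spheres of radius $2/5$ around a vertex $v$ share no vertex other than $v$, since otherwise there would be a cycle of length at most $4/5$. Therefore every vertex is out-light or in-light.

On each short path, take the first out-light vertex as an out-center. Take its predecessor on the path, if there is one, as an in-center. If the path has no out-light vertex, take its last vertex as an in-center. These centers satisfy (i), and their spheres of radius $1/5$ cover the path. This gives (ii). ∎

### 3.2 The sphere growing procedure

The next lemma is Seymour's estimate [19], in the continuous form of [4]. Define
$$\sigma=\mathrm{vol}(V)/g^4,\qquad \mathrm{vol}^+(A)=\sigma+\mathrm{vol}(A),\qquad \Lambda=\ln\ln\big(e(1+g^4)\big).$$

**Lemma 5.** *Let $c$ be a center in $U$, and let $R\subseteq U$. In polynomial time we can find disjoint sets $B,C\subseteq R$ such that:*

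*(i) $B$ is the intersection of $R$ with a sphere around $c$ of radius between $1/5$ and $2/5$.*

*(ii) Every cycle of $G[R]-C$ lies in $B-c$ or in $R-(B\cup C)$.*

*(iii) $\displaystyle w(C)\le5\Lambda\cdot\mathrm{vol}^+(B\cup C)\cdot\ln\frac{e\,\mathrm{vol}^+(U)}{\mathrm{vol}^+(B\cup C)}$.*

*Proof.* By symmetry, let $c$ be an out-center. Distances are measured in $G[U]$. Put
$$B_r=\{v\in R:d(c,v)\le r\},\qquad C_r=\{v\in R:d(c,v)-x(v)\le r<d(c,v)\}.$$
Every edge of $G[R]$ that leaves $B_r$ enters $C_r$. For $r\le2/5$, no vertex of $B_r$ has an edge to $c$, since this would close a cycle of length at most $2/5$. Hence (i) and (ii) hold for every $r\in[1/5,2/5]$.

Let $y(r)=\sigma+\int_0^r w(C_{r'})\,dr'$. Then $\sigma\le y(r)\le\mathrm{vol}^+(B_r\cup C_r)$. The function
$$\ln\ln\big(e\,\mathrm{vol}^+(U)/y(r)\big)$$
is continuous, piecewise smooth and nonincreasing, and its values lie in $[0,\Lambda]$. So at some $r\in(1/5,2/5)$ its derivative is at least $-5\Lambda$. This says that
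$$w(C_r)\le5\Lambda\,y(r)\ln\big(e\,\mathrm{vol}^+(U)/y(r)\big).$$
The right side is increasing in $y(r)$ for $y(r)\le\mathrm{vol}^+(U)$, so (iii) follows. There are only $O(n)$ different pairs $(B_r,C_r)$ to test. ∎

### 3.3 The algorithm

We apply the procedure in Figure 1 to every strong component of $G$. To *delete* a set means to add it to the feedback set.

```
surface_FVS(U)
    if γ(U) = 0 then apply Theorem 2 to G[U] and return.
    Compute C0 and the centers by Lemma 4.
    Delete C0, and set R ← U − C0.
    for each center c:
        Compute B and C by Lemma 5.
        Delete C, and set R ← R − (B ∪ C).
        Call surface_FVS on each strong component of G[B − c].
    Apply Theorem 2 to each strong component of G[R].
```

**Fig. 1.** The algorithm for embedded graphs.

**Theorem 6.** *Given a directed graph with nonnegative vertex weights, embedded in a surface of Euler genus $g$, we can find an FVS of weight $O(\lambda(g))\,\tau^*$ in polynomial time.*

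*Proof.* Let $x$ be optimal. By Lemma 4(ii), the strong components in the last line are planar. By Lemma 5(ii), the output meets every cycle.

By Lemma 4(i), the genus is at least halved in each recursive call. So there are at most $L=1+\log_2g$ levels of calls with positive genus. The calls at one level are on disjoint sets, so the running time is polynomial.

The sets $C_0$ have total weight at most $5L\,\mathrm{vol}(V)$. Theorem 2 is applied to disjoint sets, and contributes at most $3\,\mathrm{vol}(V)$.

It remains to bound the sets $C$. Write $\mathrm{vol}^+(B\cup C)=\mathrm{vol}(B\cup C)+\sigma$ in the first factor of Lemma 5(iii), and treat the two terms separately.

Charge the first term to the vertices of $B\cup C$. The rate per unit of volume is
$$5\Lambda\left(1+\ln\frac{\mathrm{vol}^+(U)}{\mathrm{vol}^+(B\cup C)}\right).$$
A vertex is charged at most once per level. The next call that contains it, if any, is on a subset of $B$. Hence the logarithms telescope, and its total rate is at most $5\Lambda(L+\ln(1+g^4))=O(\lambda(g))$.

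The second term is $O(\Lambda\sigma\log g)$ per center. The genera of the calls at one level sum to at most $g$, so there are at most $4g^2L$ centers in all. By the choice of $\sigma$, these terms sum to $O(\Lambda)\,\mathrm{vol}(V)$. ∎

## 4 Separators in the presence of vortices

Theorem 6 will let us destroy all cycles that avoid the vortices. We show that the remaining graph has small directed separators, although its treewidth may be large.

The idea is to extend a topological order of the surface vertices to a function on the surface. The edges of $H_0$ cross a level curve of this function in one direction only. A cycle that crosses the curve in the other direction must use a vortex at one of the curve's two ends.

Put $s=(2\kappa+1)(12\kappa+4)$.

**Lemma 7.** *Let $D$ be a directed graph whose underlying graph, apart from loops, is contained in $H_0\cup\dots\cup H_q$. Suppose that every cycle of $D$ contains a vortex vertex. Then for every $\mu:V(D)\to\mathbb R_{\ge0}$ there is a set $S$ of at most $s$ vertices such that every strong component of $D-S$ has $\mu$-measure at most $\mu(V(D))/2$.*

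*Proof.* If one vertex carries more than half of the measure, we take it as $S$. So assume that none does.

*Territories.* We give each vertex a connected subset of $\Sigma$, called its territory. A surface vertex gets a small closed disc around its position. These discs are pairwise disjoint.

Around each boundary vertex $z_j$ choose a short boundary interval $J_j$. A vortex vertex that occurs in bags $a,\dots,b$ of its vortex gets the boundary interval running from $J_a$ through $J_b$. Every boundary point lies in at most $\kappa$ territories. The ends of an edge of a vortex have intersecting territories.

Represent each edge of $D$ that belongs to $H_0$ by a smooth curve from the territory of its tail to the territory of its head. Edges with the same ends get curves that run side by side. The curves at a boundary vertex $z_j$ are pulled apart, so that they end at distinct points of $J_j$. Thus all the curves are pairwise disjoint.

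*A height function.* The surface vertices induce an acyclic graph. Number them $1,2,\dots$ in topological order. Choose a smooth function $f:\Sigma\to\mathbb R$ such that

- $|f-i|<1/2$ on the disc of the $i$-th vertex;
- $f$ has positive derivative along every curve.

This is possible because the curves are disjoint, those joining two discs go forward in the order, and the values at ends on the boundary are unconstrained.

Both conditions survive small perturbations. So we may assume that $f$ is generic: it has no critical point on the boundary, both $f$ and its restriction to the boundary are Morse functions, and all critical values are distinct.

Let $\Gamma$ be the Reeb graph of $f$, obtained by contracting each connected component of each level set to a point. Let $\pi:\Sigma\to\Gamma$ be the quotient map. We use the following standard facts (see [2]).

- $\Gamma$ is a finite connected graph, and $f$ is strictly monotone on each of its edges. We orient the edges so that $f$ increases.
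- Its degrees are at most four, since a level component contains at most one critical point.
- Its cycle rank is at most the first Betti number of $\Sigma$, and so is at most $2\kappa$.
- The preimage of an interior point of an edge is a circle, or an arc with exactly two points on the boundary.

Let $\Phi(v)$ be the image under $\pi$ of the territory of $v$. It is connected and has more than one point. An interior point of an edge of $\Gamma$ lies in $\Phi(v)$ for at most $2\kappa$ vortex vertices and at most one surface vertex. For each edge $u\to v$ of $D$, either $\Phi(u)$ meets $\Phi(v)$, or there is an increasing path in $\Gamma$ from $\Phi(u)$ to $\Phi(v)$.

*From points to separators.* Let $Q$ be a finite set of interior points of edges of $\Gamma$, and put
$$S(Q)=\{v:\Phi(v)\cap Q\ne\emptyset\}.$$
Then $|S(Q)|\le(2\kappa+1)|Q|$. Let $\Gamma_Q$ be the directed graph whose nodes are the components of $\Gamma-Q$, with one edge for each point of $Q$, oriented as in $\Gamma$.

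For $v\notin S(Q)$, the set $\Phi(v)$ lies in a single node of $\Gamma_Q$. A walk in $D-S(Q)$ therefore gives a directed walk in $\Gamma_Q$. Consequently, if $\Gamma_Q$ is acyclic, all vertices of a strong component of $D-S(Q)$ are mapped into one component of $\Gamma-Q$.

*Choosing the points.* If $\Gamma$ is a tree, start with $Q=\emptyset$. Otherwise, repeatedly remove leaves from $\Gamma$. What remains consists of at most $6\kappa$ internally disjoint paths that join branch vertices. (If it is a single circuit, declare one of its vertices a branch vertex.) Put one point of each such path into $Q$. If $f$ is not monotone along the path, add a second point at which the orientation is opposite.

Now $|Q|\le12\kappa$, and every component of $\Gamma-Q$ is a tree with at most one branch vertex. The part of a non-monotone path between its two points is a source or a sink of $\Gamma_Q$. So a directed cycle of $\Gamma_Q$ would consist of monotone paths between branch vertices, with $f$ increasing all the way around. Hence $\Gamma_Q$ is acyclic. Adding further points to $Q$ replaces nodes by oriented trees, and so keeps $\Gamma_Q$ acyclic.

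Place the measure $\mu(v)$ at a point of $\Phi(v)$, using distinct points for distinct vertices. At most one component of $\Gamma-Q$ carries more than half of the total. If there is such a component, it is a tree, and it has a point $p$ whose removal leaves parts that each carry at most half of the total. Add to $Q$ one point very close to $p$ in each of the at most four directions from $p$. The small star left around $p$ carries the measure of at most one vertex.

Every component of $\Gamma-Q$ now carries at most half of the measure, and $|Q|\le12\kappa+4$. The set $S(Q)$ is as required. ∎

**Corollary 8.** *Let $P$ be a piece in which every cycle contains a vortex vertex of the core. Let $m:V(P)\to\mathbb R_{\ge0}$ and $M>0$. There is a set $S$ of at most $2s\kappa\,m(P)/M$ vertices such that every strong component of $P-S$ that contains a cycle has $m$-measure at most $M$. For fixed $\kappa$, it can be found in polynomial time.*

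*Proof.* For a core vertex $v$, let $\mu(v)$ be $m(v)$ plus the measures of all flaps adjacent to $v$. The total of $\mu$ is at most $\kappa\,m(P)$.

Every cycle of $D(P)$ contains a vortex vertex, because it expands to a closed walk of $P$ with the same core vertices. So Lemma 7 applies to every induced subgraph of $D(P)$. While some strong component has $\mu$-measure greater than $M$, remove a separator from it. For fixed $\kappa$, a separator can be found by trying all sets of size at most $s$.

Each split at least halves the measure. So for each $j\ge0$, the split components with measure in $(2^jM,2^{j+1}M]$ are pairwise disjoint. Summing over $j$, there are at most $2\kappa\,m(P)/M$ splits. Let $S$ be the union of the separators.

Let $C$ be a strong component of $P-S$ that contains a cycle. Then $C$ meets the core, and its core vertices lie in a single strong component $C'$ of $D(P)-S$. Every flap that meets $C$ is adjacent to one of these vertices. Hence $m(C)\le\mu(C')\le M$. ∎

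## 5 Approximating feedback sets with an excluded minor

**Theorem 9.** *Let $G$ be a $K_h$-minor-free directed graph with vertex weights in $[1,W]$. Then $\tau=O(\lambda(hW))\,\tau^*$, where the implied constant is absolute. For fixed $h$, an FVS of this weight can be found in polynomial time.*

*Proof.* Let $x$ be an optimal fractional FVS, take the decomposition of Theorem 3, and put $M=\kappa W$. The algorithm has four steps.

*Step 1: Forming the pieces.* Start with $X=V$. While $\mathrm{vol}(X)\ge M$, choose a deepest node $t$ with $\mathrm{vol}(U_t\cap X)\ge M$. Delete $A_t$ and the apices of the torso at $t$. Also delete a maximal family of disjoint copies of $K_5$ in the graph $H_0$ of that torso. There are at most $\kappa$ copies, since each is nonplanar.

The deleted weight is at most $7\kappa W\le7\,\mathrm{vol}(U_t\cap X)$. The rest of $U_t\cap X$ forms a piece $P$. Remove $U_t$ and the deleted vertices from $X$.

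When the loop ends, $\mathrm{vol}(X)<M$, and we apply Theorem 1 to $G[X]$. Step 1 costs $O(\lambda(M))\,\mathrm{vol}(V)$ in all, and every surviving cycle lies within one piece. The pieces are disjoint, so it suffices to handle each piece $P$ at cost $O(\lambda(hW))\,\mathrm{vol}(P)$.

By the choice of $t$, every flap of $P$ has volume less than $M$. The surface vertices adjacent to a flap form a clique in $H_0$, so there are at most four of them.

*Step 2: The flaps.* Apply Theorem 1 to every flap. This costs $O(\lambda(M))\,\mathrm{vol}(P)$ and makes the flaps acyclic. From now on, a flap means what is left of it.

*Step 3: The surface.* We build a graph $G_0$, starting from the subgraph of $P$ induced by the surface vertices of the core. Consider a flap $F$ and an ordered pair $(u,v)$ of surface vertices, possibly equal. If there are paths from $u$ to $v$ with nonempty interior in $F$, add a new vertex $y$ and edges $u\to y\to v$. Define

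- $w(y)$ to be the minimum weight of a subset of $F$ that meets all these paths;
- $x(y)$ to be the minimum length of the interior of such a path.

If $x(y)>0$, then $x/x(y)$ is a fractional cut for these paths. By the max-flow min-cut theorem, $w(y)x(y)\le\mathrm{vol}(F)$. Each flap gives at most 16 new vertices, so $G_0$ has volume at most $17\,\mathrm{vol}(P)$.

A cycle of $G_0$ expands to a closed walk of $G$ of the same length, so $x$ is a fractional FVS of $G_0$. The new paths can be drawn next to edges of $H_0$, or as small loops. Hence $G_0$ embeds in a surface of Euler genus at most $\kappa$.

Apply Theorem 6 to $G_0$. Delete the original vertices that it selects. For each new vertex that it selects, delete the corresponding minimum cut. The cost is $O(\lambda(\kappa))\,\mathrm{vol}(P)$.

A surviving cycle of $P$ does not lie in a flap, by Step 2. If it avoided the vortex vertices, it would give a cycle of $G_0$ that avoids the selected set. So every surviving cycle contains a vortex vertex.

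*Step 4: The vortices.* Apply Corollary 8 to the remaining piece, with volume as the measure and with threshold $M'=s\kappa W$. The set $S$ has at most $2\,\mathrm{vol}(P)/W$ vertices, and hence weight at most $2\,\mathrm{vol}(P)$. Delete it.

Every strong component that still contains a cycle has volume at most $M'$. Theorem 1 handles all of them at total cost $O(\lambda(M'))\,\mathrm{vol}(P)$.

Since $\kappa$ and $s$ are polynomial in $h$, each of $\lambda(\kappa)$, $\lambda(M)$ and $\lambda(M')$ is $O(\lambda(hW))$. ∎

**Corollary 10.** *The FES problem can be approximated, relative to its fractional optimum, within a factor of*

*(i) $O(\lambda(g))$ in polynomial time, for nonnegative weights and a given embedding of Euler genus $g$;*

*(ii) $O(\lambda(hdW))$ in polynomial time for fixed $h$, for $K_h$-minor-free graphs with weights in $[1,W]$ and in-degrees at most $d$.*

*Proof.* Assume that $h\ge4$. Subdivide every edge by a vertex of the same weight. This preserves the embedding and creates no $K_h$ minor. Give each original vertex the total weight of its incoming edges in case (i), and weight $dW$ in case (ii).

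A fractional FES becomes a fractional FVS of the same weight. An FVS gives an FES of no greater weight, by replacing each original vertex with its incoming edges. Now apply Theorem 6 or Theorem 9. ∎

## 6 Packing disjoint cycles

In this section all weights are 1. By linear programming duality, $\tau^*$ is also the value of a maximum fractional packing of cycles.

### 6.1 Packing on a surface

For orientable surfaces, the next lemma is known [18]. We follow the method of [11, 18], which uncrosses the cycles and sorts them by homotopy. The structure theorem forces us to handle one-sided curves as well, so we give a full proof.

We use a theorem of Greene [9]. On a closed orientable surface of genus $g\ge2$, a family of simple closed curves that pairwise meet in at most two points has $O(g^3\log g)$ free homotopy classes.

**Lemma 11.** *If $G$ embeds in a surface of Euler genus $g$, orientable or not, then $\tau^*\le(g+2)^{O(1)}\nu$.*

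*Proof.* Add two handles inside a face, so that the surface is hyperbolic. An optimal fractional packing is rational. So for some integer $p\ge2$ there is a multiset of $p\tau^*$ cycles that uses each vertex at most $p$ times. Replace each edge by one parallel copy for each cycle that uses it, and draw each vertex as a disc.

*Uncrossing.* Pairing the incoming with the outgoing copies at every vertex decomposes the copies into closed walks. Draw the pairs as chords of the discs, in general position. Choose the pairing with the maximum number $K\ge p\tau^*$ of walks and, subject to this, with the fewest crossings.

No walk visits a vertex twice, since re-pairing there would split it. So the walks are simple closed curves.

Suppose that two of them cross twice, necessarily at different vertices. Exchange their continuations at both vertices. The first exchange merges the two walks, and the second splits them again. Each exchange replaces two crossing chords by two disjoint chords, and does not increase the number of crossings with any third chord. This contradicts our choice. Hence any two curves cross at most once.

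*One homotopy class.* If the surface is nonorientable, lift the curves to the orientable double cover. For a two-sided curve choose one of its two lifts. A one-sided curve has a single lift, which covers it twice. Any two lifts meet at most twice.

By Greene's theorem, we can select $K'\ge K/(g+2)^{O(1)}$ curves, all two-sided or all one-sided, whose lifts are freely homotopic as oriented curves. The selected curves are then freely homotopic themselves. In the one-sided case this holds because square roots are unique in the fundamental group of a hyperbolic surface. If the surface is orientable, we apply Greene's theorem directly.

Homotopic two-sided curves cross an even number of times. So in the two-sided case the selected curves are disjoint.

In the one-sided case, pass to the cover that corresponds to the cyclic group generated by one of the curves. It is an open Möbius band. Each selected curve lifts to a closed curve in it, and all these lifts represent the same generator of its first homology group $\mathbb Z$.

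Any two of the lifts intersect, because they are one-sided curves in a Möbius band. Since two selected curves cross only once, every crossing appears in the cover. Thus the union of the lifts projects bijectively onto the union of the selected curves.

Smooth all crossings, respecting the directions. This produces disjoint simple closed curves whose homology classes sum to $K'$. A simple closed curve in a Möbius band has class of absolute value at most two. So at least $K'/2$ of the new curves have nonzero class. None of these lies within a vertex disc, so each traces a closed directed walk of $G$.

*Disjoint vertices.* In both cases we have $K''\ge K'/2$ pairwise disjoint curves that trace closed directed walks, and at most $p$ of them meet any vertex disc. Say that two curves *conflict* if they meet a common disc, and fix one such disc for every conflicting pair.

We count the conflicts by the sampling method of Clarkson and Shor [1]. Keep each curve independently with probability $1/p$. With probability at least $1/(4p^2)$, a given conflicting pair is kept and no other curve through its disc is kept. Whenever this happens, join the two curves by an arc inside the disc.

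Contracting the kept curves turns these arcs into a simple graph on the surface. That graph has $O(g+1)$ edges per vertex. Taking expectations, the number of conflicting pairs is $O((g+1)pK'')$.

By Turán's theorem, there are $\Omega(K''/((g+1)p))$ curves with no conflicts among them. They trace vertex-disjoint closed walks, and each of these contains a cycle. ∎

### 6.2 Packing with an excluded minor

**Theorem 12.** *Every $K_h$-minor-free directed graph with unit weights satisfies $\tau\le h^{O(1)}\nu$.*

*Proof.* We use induction on the number of vertices, and may assume that $G$ has a cycle. In the decomposition of Theorem 3, choose a deepest node $t$ such that $G[U_t]$ has a cycle. Let $\nu_t\ge1$ be the maximum number of disjoint cycles in $G[U_t]$.

We show that $G[U_t]$ has an FVS of size $\kappa^{O(1)}\nu_t$. This suffices. We add $A_t$ to that set and apply induction to $G-U_t-A_t$, which has at most $\nu-\nu_t$ disjoint cycles.

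Delete the at most $\kappa$ apices of the torso at $t$, and let $P$ be the remaining piece. By the choice of $t$, its flaps are acyclic. Let $D_0$ be the subgraph of $D(P)$ induced by the surface vertices. It embeds in a surface of Euler genus at most $\kappa$. By Theorem 6 and Lemma 11,
$$\tau(D_0)\le\kappa^{O(1)}\nu(D_0).$$

Take $\nu(D_0)$ disjoint cycles of $D_0$, and expand each to a closed walk of $P$. Two expansions can meet only inside a flap. In that case the two cycles contain neighbors of that flap, and these neighbors are adjacent in $H_0$. So the intersection graph of the expansions is a minor of $H_0$, and has average degree $O(\kappa)$. By Turán's theorem, $\nu(D_0)=O(\kappa\nu_t)$.

We can therefore delete an FVS of $D_0$ of size $\kappa^{O(1)}\nu_t$. In the remaining piece $P'$, every cycle contains a vortex vertex.

Let $X$ be a minimum FVS of $P'$. Apply Corollary 8 with the indicator function of $X$ as the measure, and with $M=4s\kappa$. We get a set $S$ with $|S|\le|X|/2$.

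At most $\nu_t$ strong components of $P'-S$ contain a cycle, and each of them contains at most $M$ vertices of $X$. These vertices, together with $S$, form an FVS of $P'$. Hence
$$|X|\le|X|/2+M\nu_t,$$
and so $|X|\le8s\kappa\,\nu_t$. ∎

In particular, for fixed $h$ the linear programming value $\tau^*$ is within a constant factor of both $\tau$ and $\nu$.

## 7 The dependence on the weights

In planar graphs the gap is constant for all weights, and one might expect the same with an excluded minor. We show that this is false. The construction is modeled on the tree hypergraphs of Pach, Tardos and Tóth [14].

**Theorem 13.** *For every sufficiently large $W$ there is a directed graph of treewidth at most four, with $O(W)$ vertices and weights in $\{1,W\}$, such that $\tau/\tau^*=\Omega(\log W/\log\log W)$.*

*Proof.* Let $N$ be the largest integer with $N^N\le W$. We define graphs $G_j$, each with a source $a$ and a sink $b$.

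The graph $G_0$ is a path $a\to u\to b$. To form $G_j$, take $N$ copies of $G_{j-1}$, with sources $a_i$ and sinks $b_i$. Add new vertices $a$ and $b$, and the edges
$$a\to a_i,\qquad b_i\to b,\qquad b_i\to a_{i+1}\qquad(i\bmod N).$$
The $N^j$ copies of $u$ are *light* and have weight 1. All other vertices are *heavy* and have weight $W$. The graph $G_j$ has at most $5N^j$ vertices.

The circuit $a_1b_1\cdots a_Nb_N$, together with two vertices adjacent to everything, has treewidth at most four. The undirected graph $G_j+ab$ is a subgraph of the graph obtained from it by gluing a copy of $G_{j-1}+ab$ onto each edge $a_ib_i$. By induction, the treewidth is at most four.

Every path from $a$ to $b$ contains a light vertex. A cycle of $G_j$ that is not contained in one copy passes through all $N$ copies, each time from source to sink. By induction, every cycle contains at least $N$ light vertices. Assigning $1/N$ to each light vertex shows that $\tau^*(G_N)\le N^{N-1}$.

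Now consider an FVS of $G_j$ that consists of light vertices. Every light vertex lies on a path from the source to the sink of its copy whose other vertices are heavy. So the FVS must contain all the light vertices of some copy, since otherwise a cycle through all the copies survives. By induction, at most $(N-1)^j$ light vertices are outside the FVS.

For $j=N$, such an FVS has weight at least $N^N-(N-1)^N\ge(1-1/e)N^N$. An FVS with a heavy vertex has weight at least $W\ge N^N$. Hence $\tau/\tau^*\ge(1-1/e)N$, and $N=\Theta(\log W/\log\log W)$. ∎

These graphs have no $K_6$ minor. The heavy vertices play the role of the blackout vertices of [5]. In general graphs, blackout vertices can be eliminated without changing the problem. Theorems 9 and 13 show that with an excluded minor they change the integrality gap from a constant to $\Omega(\log n/\log\log n)$.

Theorem 13 concerns only the fractional relaxation. We leave open whether a different method gives a constant approximation factor for arbitrary weights in every proper minor-closed class.

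## References

[1] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.* 4, 1989.

[2] K. Cole-McLaughlin, H. Edelsbrunner, J. Harer, V. Natarajan and V. Pascucci, "Loops in Reeb graphs of 2-manifolds," *Discrete Comput. Geom.* 32, 2004.

[3] D. Eppstein, "Dynamic generators of topologically embedded graphs," *14th SODA*, 2003.

[4] G. Even, J. Naor, S. Rao and B. Schieber, "Divide-and-conquer approximation algorithms via spreading metrics," *J. ACM* 47, 2000.

[5] G. Even, J. Naor, B. Schieber and M. Sudan, "Approximating minimum feedback sets and multi-cuts in directed graphs," *4th IPCO*, 1995; *Algorithmica* 20, 1998.

[6] F. V. Fomin, S. Saurabh and D. M. Thilikos, "Strengthening Erdős–Pósa property for minor-closed graph classes," *J. Graph Theory* 66, 2011.

[7] M. X. Goemans and D. P. Williamson, "Primal-dual approximation algorithms for feedback problems in planar graphs," *Combinatorica* 18, 1998.

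[8] M. Gorsky, M. T. Seweryn and S. Wiederrecht, "Polynomial bounds for the graph minor structure theorem," arXiv:2504.02532, 2025.

[9] J. E. Greene, "On curves intersecting at most once, II," arXiv:1811.01413, 2018.

[10] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra and M. Charikar, "Beating the random ordering is hard: every ordering CSP is approximation resistant," *SIAM J. Comput.* 40, 2011.

[11] C.-C. Huang, M. Mari, C. Mathieu and J. Vygen, "Approximating maximum integral multiflows on bounded genus graphs," *48th ICALP*, 2021.

[12] P. Klein, S. Plotkin and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," *25th STOC*, 1993.

[13] OpenAI, "Constant-factor hardness of directed feedback vertex set," preprint, github.com/openai/math, 2026.

[14] J. Pach, G. Tardos and G. Tóth, "Indecomposable coverings," *Canad. Math. Bull.* 52, 2009.

[15] B. Reed, N. Robertson, P. D. Seymour and R. Thomas, "Packing directed circuits," *Combinatorica* 16, 1996.

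[16] B. Reed and F. B. Shepherd, "The Gallai–Younger conjecture for planar graphs," *Combinatorica* 16, 1996.

[17] N. Robertson and P. D. Seymour, "Graph minors. XVI. Excluding a non-planar graph," *J. Combin. Theory Ser. B* 89, 2003.

[18] N. Schlomberg, H. Thiele and J. Vygen, "Packing cycles in planar and bounded-genus graphs," *34th SODA*, 2023.

[19] P. D. Seymour, "Packing directed circuits fractionally," *Combinatorica* 15, 1995.

[20] H. Sun, "A constant factor approximation for directed feedback vertex set in graphs of bounded genus," *APPROX*, 2024.
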